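# Uniform and Efficient Inference for Dynamic Panel Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs uniformly valid confidence intervals for the coefficients of a short dynamic panel threshold regression estimated by first-differenced GMM. Validity is uniform over kinks, jumps of every size, and threshold effects that are small or zero. Under a local rank and smoothness condition, the intervals have length of order $n^{-1/2}$ uniformly, and their coverage is asymptotically exact whenever the threshold effect is of larger order than $n^{-1/2}$. They attain an efficiency bound at every regular kink and jump. In contrast, the residual bootstrap of Gong and Seo is not uniformly valid for any rate of decay of its weight. For the threshold, we extend the uniform validity of the grid bootstrap to the full model without any Jacobian condition, and show that a conditional version is exact for every size of the threshold effect.

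KEYWORDS: Dynamic Panel Threshold; Kink; Uniformity; Efficiency; Subvector Inference; Bootstrap.

JEL: C12, C23, C24

## 1 Introduction

Panel threshold models let the coefficients of a regression change when an observed variable crosses an unknown level. Hansen (1999a) treats static panels. Seo and Shin (2016) allow for lagged dependent variables and an endogenous threshold variable by applying the generalized method of moments (GMM) to first differences. A researcher seldom knows whether the regression function jumps at the threshold, only changes slope, or hardly changes at all. Inference should therefore be reliable in these cases and between them.

The closest work is Gong and Seo (2026), henceforth GS. They show that the GMM estimator is non-normal at a kink. They propose a grid bootstrap for the threshold and a residual bootstrap for the coefficients, and prove both valid at each fixed kink or jump (their Theorems 5 and 6). Their uniformity result, Theorem I.1, concerns the threshold alone. It lets only the intercept and the slope of the threshold variable switch, and it bounds the threshold effect away from zero. They ask whether uniform validity is achievable for the coefficients, and whether some rate of decay of the weight in their residual bootstrap achieves it.

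Our main result, Theorem 1, gives an interval for any linear combination of the coefficients that is uniformly valid in the full model. Validity requires no lower bound on the threshold effect and no derivative of the moments with respect to the threshold. Under a rank and smoothness condition, the interval is equivalent to a Wald interval around a corrected, asymptotically normal estimator whenever the threshold effect is of larger order than $n^{-1/2}$. Theorem 2 shows that its limiting length is the smallest possible at each regular kink or jump. At a jump this is the length of the usual efficient GMM interval, so uniformity costs nothing to first order. Theorem 5 answers the second question of GS in the negative.

We also strengthen the result on the threshold. A small jump creates a second near-solution of the moment conditions. As a consequence, the distance statistic need not be asymptotically bounded by $\chi^2_1$, and one step in the uniformity proof of GS fails (Theorem 3). A different argument recovers their conclusion and extends it to the full model and to shrinking effects. A conditional version of the grid bootstrap is exact for all effects, including zero (Theorem 4).

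Our interval combines two existing ideas. Testing over a first-step confidence set for a nuisance parameter is due to Berger and Boos (1994). Chaudhuri and Zivot (2011) and Andrews (2017) pair it with a score that is orthogonal to the nuisance Jacobian, and obtain efficiency under strong identification. Here the sample moments are not differentiable, and orthogonality to the Jacobian is insufficient near a kink. We instead choose a combination of the moments by trading variance against worst-case bias, as Armstrong and Kolesár (2021) do for misspecified moments. The new element is a data-driven bias penalty along the whole curve traced by the threshold. It yields exact coverage even where the Jacobian vanishes.

In the literature on smooth moments, second-order identification is studied by Dovonon and Hall (2018), Dovonon, Hall and Kleibergen (2020) and Kruiniger (2026). Ketz (2018) and Fry (2026) restore normality when parameters are near known constraints. Bei and Navjeevan (2026) rule out regular estimation when the target itself is degenerate, whereas our degeneracy is in a nuisance parameter. Our conditional bootstrap applies the conditioning principle of Moreira (2003) and Andrews and Mikusheva (2016). For least squares methods, see Hidalgo, Lee and Seo (2019), and Karavias and Sarafidis (2026) for dynamic panels with a strictly exogenous threshold variable.

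Section 2 sets out the model and assumptions. Section 3 presents the interval and the asymptotic theory. Section 4 studies the bootstraps, and Section 5 concludes. All proofs are in the Appendix.

## 2 Dynamic Panel Threshold Model

Let
$$
y_{it}=x_{it}'\beta+(\delta_1+\xi_{it}'\delta_2+\delta_3q_{it})1\{q_{it}>\gamma\}+\eta_i+\epsilon_{it},\qquad i\le n,\ t\le T,
$$
where $T$ is fixed and individuals are i.i.d. The vector $x_{it}$ contains $y_{i,t-1}$ and $q_{it}$, and $\xi_{it}$ is any subvector of $x_{it}$ that excludes $q_{it}$. The largest choice of $\xi_{it}$ gives the full model of GS, and the empty choice gives the model of their Theorem I.1. Write $\delta=(\delta_1,\delta_2',\delta_3)'$, $\alpha=(\beta',\delta')'\in\mathbb R^d$ and $\theta=(\alpha,\gamma)\in\mathbb R^d\times\Gamma$. Here $\Gamma$ is a compact interval of length $|\Gamma|>0$.

Multiplying the first-differenced residuals by instruments $z_{it}$ and stacking over $t$ gives the moment function
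$$
g_i(\theta)=v_i+M_i(\gamma)\alpha\in\mathbb R^k,\qquad M_i(\gamma)=[M_{1i},\,M_{2i}(\gamma)].
$$
The blocks of $v_i$, $M_{1i}$ and $M_{2i}(\gamma)$ are $z_{it}\Delta y_{it}$, $-z_{it}\Delta x_{it}'$ and $-z_{it}\Delta[(1,\xi_{it}',q_{it})1\{q_{it}>\gamma\}]$. Sample means are denoted by $\bar g_n$ and $\bar M_n$, and expectations by $g_0$, $M$ and $M_2$.

The first-step estimator minimizes $\|\bar g_n(\theta)\|$. Let $\hat\Omega$ be the sample covariance of $g_i$ at that estimator, and set $W_n=\hat\Omega^{-1}$ and $\hat Q_n(\theta)=\bar g_n(\theta)'W_n\bar g_n(\theta)$. The GMM estimator $\hat\theta$ minimizes $\hat Q_n$, and $\hat\alpha(\gamma)$ minimizes it for given $\gamma$.

A *model* is a pair $\phi=(\theta_0,P)$, where $P$ is a law of the observables under which $g_0(\theta_0)=0$. Put $M_0=M(\gamma_0)$ and $\Omega=E[g_i(\theta_0)g_i(\theta_0)']$. Then
$$
g_0(\theta)=M(\gamma)(\alpha-\alpha_0)+r(\gamma),\qquad r(\gamma)=\{M_2(\gamma)-M_2(\gamma_0)\}\delta_0. \tag{1}
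$$
We measure the threshold effect by $s_n=\sqrt n\|\delta_0\|$.

Fix $K<\infty$, $\nu\in(0,1]$, a nonnegative sequence $e_n\to0$, and a continuous strictly increasing function $\omega$ with $\omega(0)=0$.

**Assumption M.** $\gamma_0\in\Gamma$ and $\|\alpha_0\|\le K$. The absolute moments of order $4+\nu$ of $z_{it}$, $x_{it}$ and $\Delta\epsilon_{it}$ are at most $K$, and each $q_{it}$ has a density bounded by $K$. The smallest singular values of $\Omega$ and of $M(\gamma)$, $\gamma\in\Gamma$, are at least $1/K$, and $k>d$.

**Assumption I.** There is a unit vector $\bar\delta$ with $\delta_0=\|\delta_0\|\bar\delta$ such that, for all $\gamma\in\Gamma$,
$$
\operatorname{dist}\big(M_2(\gamma_0)\bar\delta,\ \operatorname{col}M(\gamma)\big)\ge\omega(|\gamma-\gamma_0|)-e_n .
$$

Let $\Phi_n$ be the set of models that satisfy both assumptions. Assumption I is a uniform version of the identification condition used in the consistency proofs of GS. It restricts only the direction of $\delta_0$, so $\Phi_n$ includes models with $\delta_0=0$.

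Our coverage guarantees need nothing more. The results on length use one further condition: near $\gamma_0$, the curve $r$ stays close to a subspace complementary to $\operatorname{col}M_0$.

**Assumption F.** There is a $d\times k$ matrix $L$ with $\|L\|\le K$ and $LM_0=I_d$ such that $\|Lr(\gamma)\|\le K|\gamma-\gamma_0|^\nu\|r(\gamma)\|$ for all $\gamma\in\Gamma$.

To give primitive conditions, let $f_t$ be the density of $q_{it}$, and let $[\psi(q),\Psi(q)]$ stack the blocks
$$
E[z_{it}(1,\xi_{it}')\mid q_{it}=q]f_t(q)-E[z_{it}(1,\xi_{i,t-1}')\mid q_{i,t-1}=q]f_{t-1}(q),
$$
with $\psi$ the first column. Then
$$
r(\gamma)=\int_{\gamma_0}^{\gamma}\{\psi(q)(\delta_{10}+\delta_{30}q)+\Psi(q)\delta_{20}\}\,dq. \tag{2}
$$
Put $J=\delta_{10}+\delta_{30}\gamma_0$, $G=\psi(\gamma_0)J+\Psi(\gamma_0)\delta_{20}$ and $H=\delta_{30}\psi(\gamma_0)/2$.

**Definition 1.** A model with $\delta_0\ne0$ is a *kink* if $J=0$ and $\delta_{20}=0$, and a *jump* otherwise. Let $D=[M_0,H]$ at a kink and $D=[M_0,G]$ at a jump. A fixed kink or jump is *regular* if it satisfies Assumptions M and I, $\gamma_0$ is interior, $\psi$ and $\Psi$ are differentiable at $\gamma_0$, and $D$ has full column rank.

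The rank conditions in this definition are Assumptions LK and LJ of GS.

**Assumption R.** The interval $[\gamma_0-1/K,\gamma_0+1/K]$ lies in $\Gamma$. On it, $\Psi$ and the derivative $\dot\psi$ are Hölder continuous with exponent $\nu$ and constant $K$. The matrix $D_R=[M_0,\Psi(\gamma_0),\psi(\gamma_0),\dot\psi(\gamma_0)]$ has full column rank and singular values in $[1/K,K]$.

**Proposition 1.** *After enlarging $K$, Assumption F holds (i) at any regular model, and (ii) uniformly over the models satisfying Assumptions M and R.*

Assumption R does not restrict $\delta_0$. It adds the column $\dot\psi(\gamma_0)$ to the primitive rank condition in Section 2 of GS. Section 3.3 explains why this column appears.

For an example, let $x_{it}=(y_{i,t-1},q_{it})'$, let $\xi_{it}$ be empty, and let $\gamma_0$ be interior to $\Gamma\subset(0,1)$. Let $q_{it}$ be i.i.d. uniform on $[0,1]$ and independent of the errors, effects and initial values. In period $T$, use as instruments $y_{i,T-2}$, assumed relevant for $\Delta y_{i,T-1}$, and the centered powers $q_{iT},\dots,q_{iT}^5$. Write a quintic as $Q''$ with $Q(1)=Q'(1)=0$. The rank conditions in Assumptions M, I and R then reduce to the linear independence of two lists of six functionals. One consists of $Q,Q'$ at $0,\gamma,\gamma_0$. The other consists of $Q,Q'$ at $0$ and $Q,\dots,Q'''$ at $\gamma_0$. Both are independent by Hermite interpolation.

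## 3 Asymptotic theory

Throughout, $\tau\in(0,1/2)$ is fixed. We write $z_a$ and $\chi^2_{m,a}$ for the $a$-quantiles of $N(0,1)$ and $\chi^2_m$.

### 3.1 Confidence interval for coefficients

The target is $b_0=\lambda'\alpha_0$ for a given $\lambda\ne0$. If $M(\gamma)'\ell=\lambda$, then (1) gives
$$
\ell'g_0(\theta)=\lambda'\alpha-b_0+\ell'r(\gamma).
$$
Thus $\ell'r(\gamma)$ is the bias from using the wrong threshold. We choose $\ell$ to remove this bias at all thresholds that the data cannot distinguish from the true one.

For a bounded curve $h:\Gamma\to\mathbb R^k$ with $h(\gamma)=0$, define
$$
\sigma(h,\gamma)=\inf_{q\in\Gamma\setminus\{\gamma\}}\max\{\|h(q)\|,\,|q-\gamma|^{-1}\},\qquad \kappa=\log(3+\sigma), \tag{3}
$$
$$
N(\ell)=\kappa\sup_{q,q'\in\Gamma}|\ell'\{h(q)-h(q')\}|\exp\Big(-\frac{\|h(q)\|+\|h(q')\|}{\kappa}\Big). \tag{4}
$$
The number $\sigma$ measures how sharply the curve locates $\gamma$, since $\|h(q)\|<\sigma$ implies $|q-\gamma|\le1/\sigma$. The seminorm $N$ penalizes bias along the part of the curve that lies within a distance of order $\kappa$ of the origin.

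**Algorithm 1.**

1. For any $\theta=(\alpha,\gamma)$, let $\hat h_\theta(q)=\sqrt n\{\bar g_n(\alpha,q)-\bar g_n(\theta)\}$. Compute $\hat\sigma_\theta$, $\hat\kappa_\theta$ and $\hat N_\theta$ from (3) and (4). Set $\hat\tau_\theta=\tau/(3+\hat\sigma_\theta)$.
2. Let $\hat\ell_\theta$ minimize $\ell'\hat\Omega\ell+\hat N_\theta(\ell)^2$ subject to $\bar M_n(\gamma)'\ell=\lambda$. Set $\hat V_\theta=\hat\ell_\theta'\hat\Omega\hat\ell_\theta$.
3. Given $(b,\gamma)$, let $\alpha$ minimize $\hat Q_n(\alpha,\gamma)$ subject to $\lambda'\alpha=b$, and put $\theta=(\alpha,\gamma)$. Accept $(b,\gamma)$ if
$$
n\hat Q_n(\theta)\le\chi^2_{k-d+1,\,1-\hat\tau_\theta}\quad\text{and}\quad \sqrt n\,|\hat\ell_\theta'\bar g_n(\theta)|\le z_{1-(\tau-\hat\tau_\theta)/2}\,\hat V_\theta^{1/2}. \tag{5}
$$
4. Let $CI_n$ be the convex hull of the values $b$ that are accepted for some $\gamma\in\Gamma$.

Since $\bar M_n$ is a step function, Step 2 is a finite quadratic program. No derivative or density is estimated. We also define the corrected estimator and its variance estimator by
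$$
\tilde b=\lambda'\hat\alpha-\hat\ell_{\hat\theta}'\bar g_n(\hat\theta),\qquad \hat V=\hat V_{\hat\theta}.
$$

**Theorem 1.** *(i) The interval is uniformly valid:*
$$
\liminf_{n\to\infty}\inf_{\phi\in\Phi_n}P_\phi(b_0\in CI_n)\ge1-\tau .
$$

*(ii) Along any sequence $\phi_n\in\Phi_n$ satisfying Assumption F, the length of $CI_n$ is $O_p(n^{-1/2})$.*

*(iii) If in addition $s_n\to\infty$, then $\hat V+\hat V^{-1}=O_p(1)$,*
$$
\sqrt n(\tilde b-b_0)/\hat V^{1/2}\xrightarrow{d}N(0,1),
$$
*and the endpoints of $CI_n$ are $\tilde b\pm z_{1-\tau/2}(\hat V/n)^{1/2}+o_p(n^{-1/2})$. In particular, $P_{\phi_n}(b_0\in CI_n)\to1-\tau$.*

*(iv) At a regular kink or jump,*
$$
\hat V\xrightarrow{p}V_0:=(\lambda',0)(D'\Omega^{-1}D)^{-1}(\lambda',0)'.
$$

The sequences in (ii) and (iii) are arbitrary, so these statements are uniform. In particular, under Assumption F the coverage is exact uniformly over $\|\delta_0\|\ge c>0$, however $J$ and $\delta_{20}$ approach zero.

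### 3.2 Efficiency

At a jump, $V_0$ is the usual efficient GMM variance. At a kink, it is the variance obtained by treating $(\gamma-\gamma_0)^2$ as an unrestricted parameter. Neither can be improved, in the following sense.

**Theorem 2.** *Let $I_n$ be an interval whose asymptotic coverage of $b_0$ is at least $1-\tau$ along every sequence that satisfies Assumptions M and I with some constants. Suppose that $\sqrt n|I_n|\le l+o_p(1)$ at a regular kink or jump, for a constant $l$. Then $l\ge2z_{1-\tau/2}V_0^{1/2}$.*

By Theorem 1, $CI_n$ attains this bound at all regular models simultaneously. The proof is a local minimax argument in the manner of Hájek (1972).

### 3.3 Testing for threshold value

The distance statistic is $\mathcal D_n(\gamma)=n\{\hat Q_n(\hat\alpha(\gamma),\gamma)-\hat Q_n(\hat\theta)\}$. Its limits have the form found by Chernoff (1954), with a set that need not be a cone. For a closed set $\mathcal C$ containing $0$, let
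$$
\Upsilon(y;\mathcal C)=\|y\|^2-\operatorname{dist}(y,\mathcal C)^2=\sup_{c\in\mathcal C}(2c'y-\|c\|^2).
$$

**Theorem 3.** *Let $\phi_n\in\Phi_n$ and $s_n\to\infty$.*

*(i) Every subsequence has a further subsequence along which $\mathcal D_n(\gamma_0)\xrightarrow{d}\Upsilon(Y;\mathcal C)$. Here $Y\sim N(0,I_{k-d})$, and $\mathcal C\subset\mathbb R^{k-d}$ is closed and contains a point of every norm.*

*(ii) Suppose also that Assumption R holds, $D_R$ and $\Omega$ converge, $\delta_{20}=0$, $\delta_{30}\to\delta_{3\infty}\ne0$ and $n^{1/6}J\to\zeta\in\mathbb R\setminus\{0\}$. Then*
$$
\mathcal D_n(\gamma_0)\xrightarrow{d}Y_1^2+\max\{0,\,2mY_2-m^2\},
$$
*where $Y_1,Y_2$ are independent $N(0,1)$ variables and*
$$
m=\frac{2|\zeta|^3}{3\delta_{3\infty}^2}\lim_n\operatorname{dist}\big(\Omega^{-1/2}\dot\psi(\gamma_0),\ \operatorname{col}\Omega^{-1/2}[M_0,\psi(\gamma_0)]\big)>0 .
$$

A line $\mathcal C$ gives the $\chi^2_1$ limit of a jump, and a half-line gives the limit that GS find at a kink. In (ii), $\mathcal C$ consists of two parallel lines. To see why, note that the coefficient of $\psi(\gamma_0)$ in $r(\gamma_0+u)$ is $Ju+\delta_{30}u^2/2$. It vanishes at $u=0$ and again at $u=-2J/\delta_{30}$. At the second root, $r$ has order $|J|^3$ and points along $\dot\psi(\gamma_0)$.

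Part (ii) corrects Lemma I.1(iii) of GS, which states a $\chi^2_1$ limit whenever $n^{1/4}|J|\to\infty$. The rate argument there treats $|Ju+\delta_{30}u^2/2|$ as bounded below by a multiple of $|Ju|+u^2$, which fails at the second root. When $m=z_{0.975}$, a nominal 5% test with the $\chi^2_1$ critical value has limiting rejection probability at least $0.05+0.95\times0.025>0.07$.

## 4 Bootstrap

We first recall the scheme of GS. Draw indices $i^*$ with replacement from $\{1,\dots,n\}$. For a centering value $\theta_0^*$, set
$$
g_i^*(\theta)=g_{i^*}(\theta)-g_{i^*}(\theta_0^*)+g_{i^*}(\hat\theta),\qquad \bar g_n^*(\theta)=\frac1n\sum_{i=1}^n g_i^*(\theta)-\bar g_n(\hat\theta).
$$
Two-step GMM with these moments gives $W_n^*$, $\hat\theta^*$ and $\mathcal D_n^*$. We write $Z_n^*=n^{-1/2}\sum_i\{g_{i^*}(\hat\theta)-\bar g_n(\hat\theta)\}$.

### 4.1 Grid bootstrap for threshold location

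Following Hansen (1999b), GS test each $\bar\gamma\in\Gamma$ with $\theta_0^*=(\hat\alpha(\bar\gamma),\bar\gamma)$. Their set $CI_n^{grid}$ contains $\bar\gamma$ when $\mathcal D_n(\bar\gamma)$ does not exceed the bootstrap $(1-\tau)$-quantile of $\mathcal D_n^*(\bar\gamma)$.

When $s_n$ is bounded, $\sqrt n\delta_0$ cannot be estimated consistently. We therefore also consider a bootstrap that holds the restricted estimator fixed in every draw. With $\bar M=\bar M_n(\bar\gamma)$, let
$$
\bar g_n^\circ(\theta)=\bar g_n(\theta)-\bar g_n(\hat\alpha(\bar\gamma),\bar\gamma)+n^{-1/2}\{I-\bar M(\bar M'W_n\bar M)^{-1}\bar M'W_n\}Z_n^*.
$$
Let $\mathcal D_n^\circ(\bar\gamma)$ be the distance statistic computed from $\bar g_n^\circ$ and $W_n$. Define $CI_n^{cond}$ as above, with $\mathcal D_n^\circ$ in place of $\mathcal D_n^*$.

**Theorem 4.** *(i) For every sequence $\underline s_n\to\infty$,*
$$
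\sup_{\phi\in\Phi_n:\ s_n\ge\underline s_n}\big|P_\phi(\gamma_0\in CI_n^{grid})-(1-\tau)\big|\to0 .
$$

*(ii) Without any restriction on $s_n$,*
$$
\sup_{\phi\in\Phi_n}\big|P_\phi(\gamma_0\in CI_n^{cond})-(1-\tau)\big|\to0 .
$$
*Moreover, $\sup\{|\gamma-\gamma_0|:\gamma\in CI_n^{cond}\}=o_p(1)$ whenever $s_n\to\infty$.*

Neither part uses Assumption F or R. Part (i) extends Theorem I.1 of GS to the full model and to shrinking effects, and removes its smoothness and Jacobian conditions.

### 4.2 Residual bootstrap for coefficients

GS take $\theta_0^*=w_n\hat\theta+(1-w_n)\tilde\theta$. Here $\tilde\theta$ minimizes $\hat Q_n$ over kinks, and $w_n\in[0,1]$ is a statistic that tends to zero at a kink. Their intervals have the form
$$
[\lambda'\hat\alpha-\hat c_2/\sqrt n,\ \lambda'\hat\alpha-\hat c_1/\sqrt n], \tag{6}
$$
where $(\hat c_1,\hat c_2)$ are the equal-tailed or the symmetric critical values of $\sqrt n\lambda'(\hat\alpha^*-\alpha_0^*)$.

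Fix a regular kink $\phi$. Put $\Sigma=(M_0'\Omega^{-1}M_0)^{-1}$ and
$$
\Xi=\Omega^{-1}-\Omega^{-1}M_0\Sigma M_0'\Omega^{-1},\qquad \rho=\frac{\lambda'\Sigma M_0'\Omega^{-1}H}{(H'\Xi H)^{1/2}} .
$$
Let $U\sim N(0,\lambda'\Sigma\lambda)$ and $X\sim N(0,1)$ be independent. At $\phi$, the limit of $\sqrt n\lambda'(\hat\alpha-\alpha_0)$ is $U-\rho\max(X,0)$. Let $(c_1,c_2)$ be its equal-tailed or symmetric critical values at level $\tau$.

**Theorem 5.** *(i) If $w_n=o_p(1)$ at $\phi$, at any rate, then $(\hat c_1,\hat c_2)\xrightarrow{p}(c_1,c_2)$ at $\phi$.*

*(ii) Suppose $\rho\ne0$. For each $\mu>0$ there is a sequence $\phi_n$ contiguous to $\phi$ with the following property. For any statistics $(\hat c_1,\hat c_2)$ that converge in probability to $(c_1,c_2)$ at $\phi$, the coverage of (6) along $\phi_n$ tends to*
$$
P\{c_1\le U-\rho\max(X,-\mu)\le c_2\}<1-\tau . \tag{7}
$$
*The sequence satisfies Assumptions M and I with some constants, and also Assumption R if $\phi$ does.*

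Thus every rate of decay gives pointwise validity at a kink, and none gives uniform validity. As $\mu\to\infty$ and $\lambda'\Sigma\lambda/\rho^2\to0$, (7) tends to $(1-\tau)/2$ for the equal-tailed interval and to $1-2\tau$ for the symmetric one. The mechanism is familiar from boundary problems; see Andrews (2000) and Fang and Santos (2019). Theorem 1 avoids it by replacing $\lambda'\hat\alpha$ with $\tilde b$.

## 5 Conclusion

Inference on the coefficients of a dynamic panel threshold model can be uniformly valid and also efficient at both kinks and jumps. Retuning the residual bootstrap does not achieve this, but correcting the estimator does. For the threshold, uniformly exact coverage needs only moment conditions and global identification of the direction of the effect.

Two limitations remain. When $s_n$ is bounded or Assumption F fails, we prove that $CI_n$ is valid, but it may be conservative. All results are asymptotic, and we report no simulations. Since $\hat\kappa_\theta$ grows logarithmically, the scaling of the penalty may matter in finite samples.

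# Appendices

**Additional notation.** The letters $c$ and $C$ denote positive constants that do not depend on $n$. We work along an arbitrary sequence $\phi_n\in\Phi_n$ and suppress $n$ in $\theta_0$, $\Omega$ and $M$.

It suffices to prove each claim along a further subsequence of any subsequence. We therefore assume that $\theta_0$, $\bar\delta$ and $\Omega$ converge and that $s_n\to s\in[0,\infty]$. By Lemma A.1(i) and the Arzelà–Ascoli theorem, we may also assume that $M(\cdot)$ converges uniformly. Limits carry the subscript $\infty$. Lyapunov's theorem gives $Z_n:=\sqrt n\bar g_n(\theta_0)\xrightarrow{d}N(0,\Omega_\infty)$.

Stochastic orders of bootstrap quantities refer to the joint law of the sample and the draws. By Markov's inequality, an $o_p(1)$ term does not affect conditional weak limits in probability.

## A Preliminaries

Let $\mathbb P^\dagger$ be the empirical measure of either the sample or the resample. Let $M^\dagger(\gamma)$ be the corresponding mean of $M_i(\gamma)$, and put $\mathbb M^\dagger=\sqrt n(M^\dagger-M)$. For the sample we write $\mathbb M_n$. Call a random $\theta$ *close* if $\|\alpha-\alpha_0\|+\|\delta_0\||\gamma-\gamma_0|=o_p(1)$.

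**Lemma A.1.** *(i) $\|M(\gamma)-M(\gamma')\|\le C|\gamma-\gamma'|^{1/2}$.*

*(ii) $\sup_\gamma\|\mathbb M^\dagger(\gamma)\|=O_p(1)$, and for constants $u_n>0$,*
$$
\sup_{|\gamma-\gamma_0|\le u_n}\|\mathbb M^\dagger(\gamma)-\mathbb M^\dagger(\gamma_0)\|=O_p(u_n^c).
$$

*(iii) If $\theta$ is close, then $\mathbb P^\dagger\|g(\theta)-g(\theta_0)\|^2=o_p(1)$.*

*Proof.* The variable $\mathcal E_i=C\max_t\|z_{it}\|\max_t(1+\|x_{it}\|)$ dominates $\|M_i(\gamma)\|$ and has bounded moments of order $2+\nu/2$. Part (i) follows from the Cauchy–Schwarz inequality and the density bound.

For (ii), we use Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). They bound the expected supremum of an empirical process over a VC-subgraph class by the $L_2$ norm of its envelope, times a constant that depends only on the VC index. Each entry of $M_i(\gamma)$ and of $M_i(\gamma)-M_i(\gamma_0)$ is a sum of at most two members of such classes, of bounded index. For $|\gamma-\gamma_0|\le u_n$, the differences have envelope $\mathcal E_i1\{\min_t|q_{it}-\gamma_0|\le u_n\}$. By Hölder's inequality its $L_2$ norm is at most $Cu_n^{\nu/(8+2\nu)}$. This proves (ii) for the sample. For the resample, apply the same bound conditionally to $\sqrt n(M^\dagger-\bar M_n)$ and take expectations.

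For (iii), note that
$$
\|g_i(\theta)-g_i(\theta_0)\|\le\mathcal E_i\big(\|\alpha-\alpha_0\|+\|\delta_0\|1\{\min_t|q_{it}-\gamma_0|\le|\gamma-\gamma_0|\}\big).
$$
Either $\delta_0\to0$ or $\gamma-\gamma_0=o_p(1)$. In both cases Markov's inequality gives the claim. ∎

The sample and bootstrap moments that we need have, after scaling by $\sqrt n$, the form
$$
g^\dagger(\theta)=Z^\dagger+\sqrt n\{M^\dagger(\gamma)\alpha-M^\dagger(\gamma_0)\alpha^\dagger\},\qquad Z^\dagger=O_p(1),\quad\sqrt n(\alpha^\dagger-\alpha_0)=O_p(1). \tag{A.1}
$$
For instance, $\sqrt n\bar g_n$ has this form with $(Z^\dagger,\alpha^\dagger)=(Z_n,\alpha_0)$. Direct substitution gives
$$
g^\dagger(\alpha+\alpha^\dagger-\alpha_0,\gamma)=Z^\dagger+\sqrt ng_0(\theta)+R_n(\theta), \tag{A.2}
$$
where
$$
R_n(\theta)=\mathbb M^\dagger(\gamma)(\alpha-\alpha_0)+\{\mathbb M^\dagger(\gamma)-\mathbb M^\dagger(\gamma_0)\}\alpha_0+\{M^\dagger(\gamma)-M^\dagger(\gamma_0)\}\sqrt n(\alpha^\dagger-\alpha_0).
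$$

**Lemma A.2.** *(i) With probability approaching one, uniformly in $\theta$,*
$$
\sqrt n\|g_0(\theta)\|\le2\|g^\dagger(\alpha+\alpha^\dagger-\alpha_0,\gamma)\|+O_p(1).
$$

*(ii) Any random $\theta$ with $\sqrt ng_0(\theta)=O_p(1)$ is close. If $s=\infty$, then also $\gamma-\gamma_0=o_p(1)$ and $R_n(\theta)=o_p(1)$.*

*(iii) $\hat\Omega\xrightarrow{p}\Omega_\infty$, and the conditional law of $Z_n^*$ converges weakly to $N(0,\Omega_\infty)$ in probability. If $\theta_0^*$ is close and $\sqrt n\bar g_n^*$ has the form (A.1), then $W_n^*\xrightarrow{p}\Omega_\infty^{-1}$.*

*Proof.* By (1), Lemma A.1(i) and Assumption I,
$$
\|\alpha-\alpha_0\|\le K\|g_0(\theta)\|+C\|\delta_0\||\gamma-\gamma_0|^{1/2},\qquad \|g_0(\theta)\|\ge\|\delta_0\|\{\omega(|\gamma-\gamma_0|)-e_n\}. \tag{A.3}
$$
The first inequality gives $\|R_n(\theta)\|\le O_p(1)(1+\|g_0(\theta)\|)$ uniformly, and (i) follows from (A.2).

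If $s<\infty$, then $\delta_0\to0$, and the first inequality gives closeness. If $s=\infty$, the second gives $\gamma-\gamma_0=o_p(1)$, and the first then gives $\alpha-\alpha_0=o_p(1)$. Lemma A.1 shows that $R_n(\theta)=o_p(1)$. This proves (ii).

Since $g^\dagger(\alpha^\dagger,\gamma_0)=O_p(1)$, parts (i) and (ii) show that any minimizer of $\|g^\dagger\|$ is close. The same is true with a weight matrix that has a positive definite limit. Lemma A.1(iii) and the law of large numbers give $\hat\Omega\xrightarrow{p}\Omega_\infty$, and so $\hat\theta$ is close.

Replacing $\hat\theta$ by $\theta_0$ in $Z_n^*$ changes it by a term whose conditional second moment is $o_p(1)$, again by Lemma A.1(iii). The conditional Lyapunov theorem then applies, since $n^{-1}\sum_i\|g_i(\theta_0)\|^{2+\nu/2}=O_p(1)$. Finally, at the first-step bootstrap estimator, each of the three terms of $g_i^*$ is $g_{i^*}$ evaluated at a close point. The claim on $W_n^*$ follows as for $\hat\Omega$. ∎

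**Lemma A.3.** *Under Assumption F, for large $n$ and all $\theta$,*
$$
\|\alpha-\alpha_0\|+\|r(\gamma)\|\le C\|g_0(\theta)\|.
$$

*Proof.* Put $u=|\gamma-\gamma_0|$. Multiplying (1) by $L$ gives
$$
\|\alpha-\alpha_0\|\le K\|g_0(\theta)\|+Cu^{1/2}\|\alpha-\alpha_0\|+Ku^\nu\|r(\gamma)\|.
$$
Also $\|r(\gamma)\|\le\|g_0(\theta)\|+C\|\alpha-\alpha_0\|$. Together these prove the claim for $u\le u_1$, where $u_1>0$ is a small constant. For $u>u_1$ and large $n$, (A.3) gives $\|\delta_0\|\le C\|g_0(\theta)\|$. This bounds both $\|r(\gamma)\|$ and, by (A.3), $\|\alpha-\alpha_0\|$. ∎

The next lemma supplies the alternatives used in Theorems 2 and 5.

**Lemma A.4.** *Let $(\theta_0,P)$ be regular and $\varepsilon>0$. There is a linear map $p\mapsto S_p$ from $\mathbb R^k$ to bounded, mean-zero functions of the observables with*
$$
E[g_i(\theta_0)S_p]=-p,\qquad ES_p^2\le(1+\varepsilon)p'\Omega^{-1}p,
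$$
*and with the following property. If $\theta_n\to\theta_0$ and $\sqrt ng_0(\theta_n)\to p$, then for large $n$ there are models $(\theta_n,P_n)$ such that*
$$
\sum_{i=1}^n\log\frac{dP_n}{dP}=\frac1{\sqrt n}\sum_{i=1}^nS_{p,i}-\frac12ES_p^2+o_P(1). \tag{A.4}
$$
*They satisfy Assumptions M and I with some constants, and also Assumption R if $(\theta_0,P)$ does.*

*Proof.* Consider the bounded mean-zero functions that vanish on $\{\min_t|q_{it}-\gamma_0|<u\}$ for some $u>0$. They are dense among mean-zero functions in $L_2(P)$: truncate, multiply by the indicator of the complement, and subtract a multiple of that indicator. Choose a vector $\varphi$ of such functions close to $g_i(\theta_0)$ in $L_2(P)$. Set
$$
S_p=-\varphi'\{E[g_i(\theta_0)\varphi']\}^{-1}p,\qquad \frac{dP_n}{dP}=1-\varphi'\{E[g_i(\theta_n)\varphi']\}^{-1}g_0(\theta_n).
$$
The two moment claims hold if the approximation is close enough. By construction $E_{P_n}g_i(\theta_n)=0$, and $dP_n/dP=1+S_p/\sqrt n+o(n^{-1/2})$ uniformly. Hence $P_n$ is a probability law for large $n$, and a Taylor expansion gives (A.4).

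The matrices $\Omega$ and $M(\cdot)$ of the new models converge uniformly to those of $(\theta_0,P)$. Assumption M therefore holds with a larger $K$, and Assumption I with some $e_n\to0$. The functions $\psi$ and $\Psi$ are unchanged near $\gamma_0$, so Assumption R is preserved with a larger $K$. ∎

By Le Cam's first lemma, (A.4) implies contiguity.

### Proof of Proposition 1

The inequality in Assumption F is trivial, for large $K$, when $u=\gamma-\gamma_0$ is bounded away from zero. So let $u$ be small.

(i) By (2), $r(\gamma_0+u)=Gu+O(u^2)$ at a jump and $r(\gamma_0+u)=Hu^2+O(|u|^3)$ at a kink. Let $L$ be the first $d$ rows of $(D'\Omega^{-1}D)^{-1}D'\Omega^{-1}$. Then $LM_0=I_d$, and $L$ annihilates the nonzero leading term.

(ii) Put
$$
A_0=\|\delta_{20}\||u|+|J|u^2+|\delta_{30}||u|^3,\qquad A_1=Ju+\frac{\delta_{30}u^2}2,\qquad A_2=\frac{Ju^2}2+\frac{\delta_{30}u^3}3.
$$
By (2) and Hölder continuity,
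$$
r(\gamma_0+u)=\Psi(\gamma_0)\delta_{20}u+\psi(\gamma_0)A_1+\dot\psi(\gamma_0)A_2+O(|u|^\nu A_0). \tag{A.5}
$$
The identities $Ju^2=4uA_1-6A_2$ and $\delta_{30}u^3=12A_2-6uA_1$ give $A_0\le C(\|\delta_{20}u\|+|A_1|+|A_2|)$. The rank condition then implies $\|r(\gamma_0+u)\|\ge cA_0$ for small $u$. Let $L$ be the first $d$ rows of $(D_R'D_R)^{-1}D_R'$. It annihilates the three leading terms of (A.5), so $\|Lr\|\le C|u|^\nu A_0\le C|u|^\nu\|r\|$. ∎

## B Proofs for Section 3

### B.1 Auxiliary lemmas

**Lemma B.1.** *Let $h(\gamma)=0$ and $\bar h(\bar\gamma)=0$.*

*(i) $1/|\Gamma|\le\sigma(h,\gamma)\le\max\{\|h\|_\infty,2/|\Gamma|\}$ and $N(\ell)\le\kappa^2\|\ell\|$. The expression $\sigma$ in (3) is 1-Lipschitz in $h$, and $1/\sigma$ is 1-Lipschitz in $\gamma$.*

*(ii) If $\|h-\bar h\|_\infty\le\sigma(h,\gamma)/2$, then $\sigma(\bar h,\bar\gamma)\ge\sigma(h,\gamma)/2$.*

*Proof.* Part (i) follows from the definitions and $ye^{-y/\kappa}\le\kappa$. For (ii), write $\sigma=\sigma(h,\gamma)$. If $\|\bar h(q)\|<\sigma/2$, then $\|h(q)\|<\sigma$, so $|q-\gamma|\le1/\sigma$. This applies to $q=\bar\gamma$ as well. Hence every such $q$ satisfies $|q-\bar\gamma|\le2/\sigma$. ∎

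**Lemma B.2.** *For $j=1,2$, let $\ell_j$ minimize $F_j(\ell)=\ell'\Omega_j\ell+N_j(\ell)^2$ subject to $B_j'\ell=\lambda$. Here the $N_j$ are seminorms, the $\Omega_j$ are positive definite, and $\Omega_j$ and the $k\times d$ matrices $B_j$ have singular values in $[c,C]$. Suppose $N_2\le\Lambda\|\cdot\|$ with $\Lambda\ge1$, and*
$$
N_1\le e^\eta N_2+\varepsilon\|\cdot\|,\qquad N_2\le e^\eta N_1+\varepsilon\|\cdot\|,\qquad\|B_1-B_2\|\le\varepsilon
$$
*for some $\eta,\varepsilon\ge0$. If $\bar\eta=\eta+\Lambda\varepsilon$ is small enough, then $F_2(\ell_1)\le CF_2(\ell_2)$ and*
$$
\|\ell_1-\ell_2\|\le C\{\bar\eta F_2(\ell_2)\}^{1/2}+C\|\Omega_1-\Omega_2\|\,\|\ell_2\|.
$$

*Proof.* Let $\bar\ell$ minimize $\bar F(\ell)=\ell'\Omega_2\ell+N_1(\ell)^2$ subject to $B_1'\ell=\lambda$. By assumption, $\bar F=(1+O(\bar\eta))F_2$ uniformly.

A vector $\ell$ that satisfies one constraint can be moved by at most $C\varepsilon\|\ell\|$ so as to satisfy the other. Such a move changes the norm $F_2^{1/2}$ by a factor $1+O(\Lambda\varepsilon)$. Moving $\ell_2$ shows that $\bar F(\bar\ell)\le(1+C\bar\eta)F_2(\ell_2)$. Moving $\bar\ell$ then gives $\tilde\ell$ with $B_2'\tilde\ell=\lambda$ and $F_2(\tilde\ell)\le(1+C\bar\eta)F_2(\ell_2)$. Strong convexity gives $c\|\tilde\ell-\ell_2\|^2\le F_2(\tilde\ell)-F_2(\ell_2)$. Therefore $\|\bar\ell-\ell_2\|^2\le C\bar\eta F_2(\ell_2)$.

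The problems for $\ell_1$ and $\bar\ell$ differ only in their quadratic terms. Adding their first-order inequalities gives $(\Omega_1\ell_1-\Omega_2\bar\ell)'(\ell_1-\bar\ell)\le0$. Hence $\|\ell_1-\bar\ell\|\le C\|\Omega_1-\Omega_2\|\|\bar\ell\|$, and the displayed bound follows. Finally,
$$
F_2(\ell_1)\le CF_1(\ell_1)\le CF_1(\bar\ell)\le C\bar F(\bar\ell)\le CF_2(\ell_2).\qquad∎
$$

Let $h_n=\sqrt n\,r$, and let $\sigma_n$, $\kappa_n$ and $N_n$ be given by (3) and (4) for $(h_n,\gamma_0)$. Let $\ell_n$ minimize $\ell'\Omega\ell+N_n(\ell)^2$ subject to $M_0'\ell=\lambda$, and let $F_n$ be the minimum value. These quantities are nonrandom, with $\|\ell_n\|\ge c$ and $F_n\le C\kappa_n^4$. If $s<\infty$, then $\sigma_n=O(1)$. If $s=\infty$, then $\sigma_n\to\infty$, by (A.3) with $\alpha=\alpha_0$. In all cases $\sigma_n\le C\sqrt n$.

With $a=\sqrt n(\alpha-\alpha_0)$, we have
$$
\hat h_\theta(q)=h_n(q)-h_n(\gamma)+R_\theta(q), \tag{B.1}
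$$
where $R_\theta(q)=\{\mathbb M_n(q)-\mathbb M_n(\gamma)\}\alpha_0+\{\bar M_n(q)-\bar M_n(\gamma)\}a$. Hence, uniformly in $\theta$,
$$
\|\hat h_\theta-h_n\|_\infty\le\|h_n(\gamma)\|+O_p(1)(1+\|a\|). \tag{B.2}
$$
Define $\mathcal B_n=\{\theta:\|a\|+\|h_n(\gamma)\|\le\kappa_n^{2/3}\}$.

**Lemma B.3.** *Let $s=\infty$. The following statements hold uniformly over $\theta\in\mathcal B_n$.*

*(i) $\sigma_n/2\le\hat\sigma_\theta\le2\sigma_n$ with probability approaching one.*

*(ii) If $\gamma=\gamma_0$, then $\|\hat\ell_\theta-\ell_n\|=o_p(\|\ell_n\|)$.*

*(iii) Under Assumption F, $F_n\le\lambda'L\Omega L'\lambda+o(1)$, $\hat\ell_\theta=\ell_n+o_p(1)$, and*
$$
\sqrt n\,\hat\ell_\theta'\bar g_n(\theta)=\sqrt n(\lambda'\alpha-b_0)+\ell_n'Z_n+o_p(1). \tag{B.3}
$$

*Proof.* Call a quantity *negligible* if it is $o_p(\kappa_n^{-j})$ for every $j$, uniformly over $\mathcal B_n$. Terms of order $\sigma_n^{-c}$ or $n^{-1/2}$ are negligible.

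*Step 1: the scale.* By (B.2), $\|\hat h_\theta-h_n\|_\infty=O_p(\kappa_n^{2/3})=o_p(\sigma_n)$. Applying Lemma B.1(ii) in both directions gives (i), and so $|\hat\kappa_\theta-\kappa_n|\le\log2$. If $\gamma=\gamma_0$, then $|\hat\sigma_\theta-\sigma_n|=O_p(\kappa_n^{2/3})$ by Lemma B.1(i). In that case $\hat\kappa_\theta-\kappa_n$ is negligible.

*Step 2: the relevant part of the curve.* Let $\Gamma_n=\{q:\|h_n(q)\|\le\kappa_n^{3/2}\}$, a set that contains $\gamma$. For large $n$, every $q\in\Gamma_n$ satisfies $|q-\gamma_0|\le1/\sigma_n$. By Lemma A.1, both $\sup_{q\in\Gamma_n}\|R_\theta(q)\|$ and $\|\bar M_n(\gamma)-M_0\|$ are negligible.

*Step 3: the penalty.* Fix a pair $(q,q')$. Put $y=\|h_n(q)\|+\|h_n(q')\|$, and define $\hat y$ in the same way from $\hat h_\theta$.

Suppose first that one of the two points lies outside $\Gamma_n$. Then $y$ and $\hat y$ exceed $\kappa_n^{3/2}/2$ with probability approaching one, uniformly over such pairs. The terms of this pair in $N_n(\ell)$ and $\hat N_\theta(\ell)$ are then at most
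$$
C\kappa_n^{5/2}\exp(-\kappa_n^{1/2}/4)\|\ell\|, \tag{B.4}
$$
which is a negligible multiple of $\|\ell\|$.

Suppose next that both points lie in $\Gamma_n$. By (B.1), $\hat h_\theta(q)-\hat h_\theta(q')$ differs from $h_n(q)-h_n(q')$ by a negligible vector. Moreover,
$$
\Big|\frac{\hat y}{\hat\kappa_\theta}-\frac y{\kappa_n}\Big|+\Big|\log\frac{\hat\kappa_\theta}{\kappa_n}\Big|\le\eta:=C\Big\{\frac{\|h_n(\gamma)\|+\sup_{\Gamma_n}\|R_\theta\|}{\kappa_n}+\frac{|\hat\kappa_\theta-\kappa_n|}{\kappa_n^{1/2}}\Big\}.
$$
Lemma B.2 therefore applies to $\hat\ell_\theta$ and $\ell_n$ with this $\eta$, with $\Lambda=\kappa_n^2$, and with a negligible $\varepsilon$. We have $\bar\eta=O_p(\kappa_n^{-1/3})$ in general, and $\bar\eta$ is negligible when $\gamma=\gamma_0$. Since $F_n\le C\kappa_n^4$, $\|\ell_n\|\ge c$ and $\hat\Omega-\Omega=o_p(1)$, part (ii) follows.

*Step 4: removal of the bias.* Under Assumption F, $\|Lh_n(q)\|\le K\sigma_n^{-\nu}\kappa_n^{3/2}$ on $\Gamma_n$. Together with (B.4), this gives $N_n(L'\lambda)\to0$. The vector $L'\lambda$ is feasible, which proves the bound on $F_n$. Lemma B.2 now yields $\hat\ell_\theta=\ell_n+o_p(1)$ and $N_n(\hat\ell_\theta)=O_p(1)$. Using the pair $(\gamma,\gamma_0)$ in (4),
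$$
|\hat\ell_\theta'h_n(\gamma)|\le\kappa_n^{-1}N_n(\hat\ell_\theta)\exp\{\|h_n(\gamma)\|/\kappa_n\}=o_p(1). \tag{B.5}
$$
Because $\bar M_n(\gamma)'\hat\ell_\theta=\lambda$,
$$
\sqrt n\,\hat\ell_\theta'\bar g_n(\theta)=\lambda'a+\hat\ell_\theta'Z_n+\hat\ell_\theta'h_n(\gamma)+\hat\ell_\theta'\{\mathbb M_n(\gamma)-\mathbb M_n(\gamma_0)\}\alpha_0 . \tag{B.6}
$$
The last two terms are $o_p(1)$, and (B.3) follows. ∎

### B.2 Proof of Theorem 1

**Part (i).** It suffices to bound the probability that $(b_0,\gamma_0)$ is accepted. Let $\theta$ be the restricted estimator in Step 3 of Algorithm 1 for this pair. Then $a=\sqrt n(\alpha-\alpha_0)$ minimizes $\|\hat\Omega^{-1/2}\{Z_n+\bar M_n(\gamma_0)a\}\|$ subject to $\lambda'a=0$.

Let $\mathcal V=\{\Omega_\infty^{-1/2}M_\infty(\gamma_\infty)a:\lambda'a=0\}$, a subspace of dimension $d-1$. By the usual projection formulas, $(a,\sqrt n\bar g_n(\theta))\xrightarrow{d}(a_\infty,g_\infty)$. The two limits are independent, and $\Omega_\infty^{-1/2}g_\infty$ is standard normal on $\mathcal V^\perp$.

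*Case $s=\infty$.* With probability approaching one, $\theta\in\mathcal B_n$. By Lemma B.3(i), $\hat\tau_\theta\xrightarrow{p}0$, so the first inequality in (5) holds with probability approaching one. By (B.6), $\sqrt n\hat\ell_\theta'\bar g_n(\theta)=\hat\ell_\theta'Z_n$. Lemma B.3(ii) gives
$$
\frac{\hat\ell_\theta'Z_n}{\hat V_\theta^{1/2}}=\frac{\ell_n'Z_n}{(\ell_n'\Omega\ell_n)^{1/2}}+o_p(1)\xrightarrow{d}N(0,1).
$$
The acceptance probability tends to $1-\tau$.

*Case $s<\infty$.* Now $\sqrt n\delta_0$ converges. The curve $\hat h_\theta(q)$ is the sample mean of $M_{2i}(q)-M_{2i}(\gamma_0)$ times $\sqrt n\delta$. It therefore converges in the uniform norm, jointly with $(a,\sqrt n\bar g_n(\theta))$, to a curve that is a function of $a_\infty$.

By Lemmas B.1(i) and B.2, $(\hat\tau_\theta,\hat\ell_\theta)$ is a continuous function of $(\hat h_\theta,\gamma_0,\hat\Omega,\bar M_n(\gamma_0))$. Its limit $(\tau_\infty,\ell_\infty)$ is thus a function of $a_\infty$, and is independent of $g_\infty$.

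The constraint $M_\infty(\gamma_\infty)'\ell_\infty=\lambda$ implies $\Omega_\infty^{1/2}\ell_\infty\in\mathcal V^\perp$. Hence, given $a_\infty$,
$$
g_\infty'\Omega_\infty^{-1}g_\infty\sim\chi^2_{k-d+1},\qquad \ell_\infty'g_\infty/(\ell_\infty'\Omega_\infty\ell_\infty)^{1/2}\sim N(0,1).
$$
In the limit, the strict forms of the two inequalities in (5) fail with conditional probabilities $\tau_\infty$ and $\tau-\tau_\infty$. The union bound and the portmanteau theorem prove (i).

**Part (ii).** Consider all $\theta$ that satisfy the first inequality in (5). The bounds below are uniform over this set. Since $\chi^2_{m,1-x}\le C\{1+\log(1/x)\}$, we have $\sqrt n\|\bar g_n(\theta)\|\le O_p(1)\hat\kappa_\theta^{1/2}$. Lemmas A.2(i) and A.3 and the bound (B.2) give
$$
\|a\|+\|h_n(\gamma)\|+\|\hat h_\theta-h_n\|_\infty\le C_n\hat\kappa_\theta^{1/2},
$$
where $C_n=O_p(1)$ does not depend on $\theta$.

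If $\hat\sigma_\theta\ge2C_n\hat\kappa_\theta^{1/2}$, Lemma B.1(ii) gives $\hat\sigma_\theta\le2\sigma_n$. Otherwise $\hat\sigma_\theta<2C_n\{\log(3+\hat\sigma_\theta)\}^{1/2}$, which forces $\hat\sigma_\theta=O_p(1)$. In both cases $\hat\kappa_\theta\le\kappa_n+O_p(1)$. Therefore
$$
\|a\|+\|h_n(\gamma)\|=O_p(\kappa_n^{1/2}). \tag{B.7}
$$
If $s<\infty$, then $\kappa_n=O(1)$, and (ii) follows because $\sqrt n(b-b_0)=\lambda'a$. If $s=\infty$, (ii) follows from (iii).

**Part (iii).** Put $V_n=\ell_n'\Omega\ell_n$, which lies in $[c,C]$ by Lemma B.3(iii). By Lemmas A.2(i) and A.3, $\hat\theta\in\mathcal B_n$ with probability approaching one. Lemma B.3(iii) then gives
$$
\sqrt n(\tilde b-b_0)=-\ell_n'Z_n+o_p(1),\qquad\hat V=V_n+o_p(1).
$$
This proves the normal limit.

By (B.7), with probability approaching one every accepted pair has $\theta\in\mathcal B_n$. By Lemma B.3, all accepted $b$ therefore satisfy $\sqrt n|b-\tilde b|\le z_{1-\tau/2}V_n^{1/2}+o_p(1)$.

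Conversely, fix a small $\varepsilon>0$ and consider all pairs $(b,\gamma_0)$ with $\sqrt n|b-\tilde b|\le z_{1-\tau/2}V_n^{1/2}-\varepsilon$. Their restricted estimators solve a linear GMM problem, so $a=O_p(1)$ and $n\hat Q_n(\theta)=O_p(1)$ uniformly. By Lemma B.3, all these pairs are accepted with probability approaching one. This gives the endpoints, and the coverage follows.

**Part (iv).** For the matrix $L$ in the proof of Proposition 1(i), $\lambda'L\Omega L'\lambda=V_0$. Hence $\limsup V_n\le V_0$.

Take $q_n=\gamma_0+n^{-1/2}$ at a jump and $q_n=\gamma_0+n^{-1/4}$ at a kink. Then $h_n(q_n)$ tends to the last column of $D$, and $\ell_n'h_n(q_n)\to0$ as in (B.5). Every limit point $\ell$ of $\ell_n$ thus satisfies $D'\ell=(\lambda',0)'$. The minimum of $\ell'\Omega\ell$ under this constraint is $V_0$. Hence $V_n\to V_0$. ∎

### B.3 Proof of Theorem 2

Fix $l'>l$ and $\varepsilon>0$. Set
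$$
(a',v)'=\pm l'V_0^{-1}(D'\Omega^{-1}D)^{-1}(\lambda',0)',\qquad p=D(a',v)',
$$
with the sign chosen so that $v\ge0$. Then $|\lambda'a|=l'$ and $p'\Omega^{-1}p=l'^2/V_0$.

For $j=0,\dots,j_0$, let $\alpha_{nj}=\alpha_0+ja/\sqrt n$. Let $\gamma_{nj}=\gamma_0+jv/\sqrt n$ at a jump and $\gamma_{nj}=\gamma_0+(jv)^{1/2}n^{-1/4}$ at a kink. Then $\sqrt ng_0(\theta_{nj})\to jp$, and Lemma A.4 provides contiguous models $(\theta_{nj},P_{nj})$.

Their likelihood ratios $L_{nj}$ converge jointly under $P$ to $\exp(j\varsigma X-j^2\varsigma^2/2)$. Here $X\sim N(0,1)$ and $\varsigma^2=ES_p^2\le(1+\varepsilon)l'^2/V_0$. They are uniformly integrable, because they are nonnegative and they and their limits have mean one.

The events $\mathcal A_j=\{\lambda'\alpha_{nj}\in I_n,\ \sqrt n|I_n|<l'\}$ are disjoint. Coverage and contiguity give $\liminf P_{nj}(\mathcal A_j)\ge1-\tau$. Therefore
$$
(j_0+1)(1-\tau)\le\lim_nE\max_jL_{nj}=\int\max_j\frac{e^{-(x-j\varsigma)^2/2}}{\sqrt{2\pi}}\,dx=1+j_0P(|X|\le\varsigma/2).
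$$
Letting $j_0\to\infty$ gives $\varsigma\ge2z_{1-\tau/2}$. Now let $\varepsilon\downarrow0$ and $l'\downarrow l$. ∎

### B.4 Proof of Theorem 3

Let $\mathcal L(\gamma)=\operatorname{col}\{\Omega_\infty^{-1/2}M_\infty(\gamma)\}$, and let $\Pi(\gamma)$ be the orthogonal projection on $\mathcal L(\gamma)^\perp$. This projection is continuous in $\gamma$. Write $\mathcal L$ and $\Pi$ when $\gamma=\gamma_\infty$.

**Part (i).** We treat any process of the form (A.1), with a weight $W^\dagger\xrightarrow{p}\Omega_\infty^{-1}$. Let $\mathcal D^\dagger$ be its distance statistic at $\gamma_0$, and put $Y^\dagger=-\Omega_\infty^{-1/2}Z^\dagger$. Define the nonrandom sets
$$
\mathcal K_n=\{\sqrt n\,\Omega_\infty^{-1/2}g_0(\theta):\theta\in\mathbb R^d\times\Gamma\}.
$$
The functions $\operatorname{dist}(\cdot,\mathcal K_n)$ are 1-Lipschitz and vanish at $0$. Along a subsequence they converge locally uniformly to $\operatorname{dist}(\cdot,\mathcal K)$, where $\mathcal K$ is the closed set of cluster points of sequences $y_n\in\mathcal K_n$.

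Consider (A.2) at the point that corresponds to a minimizer of $\|W^{\dagger1/2}g^\dagger\|$, and at a point that attains $\operatorname{dist}(Y^\dagger,\mathcal K_n)$. At both, $\sqrt ng_0(\theta)=O_p(1)$. This holds at the first by Lemma A.2(i), and at the second because $0\in\mathcal K_n$. So $R_n(\theta)=o_p(1)$ at both, and
$$
\min_\theta\|W^{\dagger1/2}g^\dagger(\theta)\|=\operatorname{dist}(Y^\dagger,\mathcal K)+o_p(1).
$$
The minimum at $\gamma=\gamma_0$ is a linear problem, with value $\|\Pi Y^\dagger\|+o_p(1)$.

If $\sqrt ng_0(\theta_n)$ is bounded, then $\gamma_n\to\gamma_\infty$ by (A.3). Shifting $\alpha_n$ by $a/\sqrt n$ shows that $\mathcal K+\mathcal L=\mathcal K$. Hence, with $\mathcal C=\mathcal K\cap\mathcal L^\perp$,
$$
\mathcal D^\dagger=\Upsilon(\Pi Y^\dagger;\mathcal C)+o_p(1). \tag{B.8}
$$
The set $\mathcal C$ does not depend on which process (A.1) is used.

Let $c_n(\gamma)$ be the point of least norm in the affine space $\{\sqrt n\Omega_\infty^{-1/2}g_0(\alpha,\gamma):\alpha\in\mathbb R^d\}$. It is continuous in $\gamma$ and vanishes at $\gamma_0$. By (A.3), its norm diverges at the endpoint of $\Gamma$ farther from $\gamma_0$. So for each $x>0$ and large $n$ there is $\gamma_n$ with $\|c_n(\gamma_n)\|=x$, and $\gamma_n\to\gamma_\infty$. Since $c_n(\gamma_n)$ is orthogonal to $\operatorname{col}\{\Omega_\infty^{-1/2}M(\gamma_n)\}$, its cluster points lie in $\mathcal C$. Identifying $\mathcal L^\perp$ with $\mathbb R^{k-d}$ proves (i).

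**Part (ii).** We compute $\mathcal K$. Suppose $\sqrt ng_0(\theta_n)$ is bounded, and put $u_n=\gamma_n-\gamma_0$, so that $u_n\to0$. By Proposition 1 and Lemma A.3, $\sqrt n(\alpha_n-\alpha_0)$ and $h_n(\gamma_n)$ are bounded. The proof of Proposition 1 then shows that $\sqrt nA_0$ and $\sqrt nA_1$ are bounded. In particular, the remainder in (A.5) is $o(n^{-1/2})$.

With $x_n=n^{1/6}u_n$,
$$
\sqrt nA_1=n^{1/6}x_n(n^{1/6}J+\delta_{30}x_n/2).
$$
So $x_n$ can cluster only at $0$ and $-2\zeta/\delta_{3\infty}$. The corresponding limits of $\sqrt nA_2$ are $0$ and $-2\zeta^3/(3\delta_{3\infty}^2)$.

Conversely, for every real $w$ and large $n$, the quadratic equation $\sqrt nA_1=w$ has one root $x_n$ tending to each of these two values. At both roots $\sqrt nA_0=O(1)$. Writing $\psi_\infty$ and $\dot\psi_\infty$ for the limits of $\psi(\gamma_0)$ and $\dot\psi(\gamma_0)$, we obtain
$$
\mathcal K=\Omega_\infty^{-1/2}\Big(\operatorname{col}[M_\infty(\gamma_\infty),\psi_\infty]+\Big\{0,\ -\frac{2\zeta^3}{3\delta_{3\infty}^2}\dot\psi_\infty\Big\}\Big).
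$$
In suitable orthonormal coordinates, $\mathcal C=\mathbb R\times\{0,m\}\times\{0\}$. Then $\Upsilon(Y;\mathcal C)=Y_1^2+\max\{0,2mY_2-m^2\}$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

**Lemma C.1.** *Let $Y$ be standard normal on $\mathcal L^\perp$. Suppose that the closed set $\mathcal C\subset\mathbb R^k$ contains nonzero points $c_j\to0$ with $c_j/\|c_j\|\to v\in\mathcal L^\perp$. Then the distribution function of $\Upsilon(Y;\mathcal C)$ is at most $1/2$ at zero, and it is continuous and strictly increasing on $(0,\infty)$.*

*Proof.* The function $\Upsilon(\cdot;\mathcal C)$ is finite, nonnegative and zero at the origin. It is convex, being a supremum of affine functions. On each ray from the origin it therefore takes each positive value at most once. Polar coordinates show that $\Upsilon(Y;\mathcal C)$ has no positive atom.

If $v'y>0$, then $2c_j'y-\|c_j\|^2>0$ for large $j$. So the mass at zero is at most $1/2$, and by convexity $\Upsilon$ is unbounded on $\mathcal L^\perp$. By continuity, every open subinterval of $(0,\infty)$ has a nonempty open preimage, and hence positive probability. ∎

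Since $\tau<1/2$, the $(1-\tau)$-quantile of such a law is unique and is a continuity point.

**Case $s=\infty$.** At $\bar\gamma=\gamma_0$, both $\sqrt n\bar g_n^*$ and $\sqrt n\bar g_n^\circ$ have the form (A.1) with $\alpha^\dagger=\hat\alpha(\gamma_0)$. For both, $\Pi Y^\dagger=-\Pi\Omega_\infty^{-1/2}Z_n^*+o_p(1)$. By (B.8) and Lemma A.2(iii), the conditional laws of $\mathcal D_n^*(\gamma_0)$ and $\mathcal D_n^\circ(\gamma_0)$ converge to the limit law of $\mathcal D_n(\gamma_0)$. Lemma C.1 applies by Theorem 3(i), so both coverage probabilities tend to $1-\tau$. This proves (i).

**Case $s<\infty$.** Write the sample moments in the form (A.1) with $\alpha^\dagger=\hat\alpha(\gamma_0)$ and $Z^\dagger=\sqrt n\bar g_n(\hat\alpha(\gamma_0),\gamma_0)$. Then $Y^\dagger=Y_n+o_p(1)$, where $Y_n=-\Pi\Omega_\infty^{-1/2}Z_n$. The process $\sqrt n\bar g_n^\circ$ has the same $\alpha^\dagger$, and $Y^\dagger=Y_n^*+o_p(1)$ with $Y_n^*=-\Pi\Omega_\infty^{-1/2}Z_n^*$.

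Let $\Delta_n=\sqrt n\hat\delta(\gamma_0)$, and define
$$
y(\Delta)=\Omega_\infty^{-1/2}M_{2\infty}(\gamma_\infty)\Delta,\qquad\mathcal C(\Delta)=\bigcup_{\gamma\in\Gamma}\mathcal L(\gamma)-y(\Delta).
$$
The columns for $\beta$ do not depend on $\gamma$. Minimizing over $\alpha$ thus gives, uniformly in $\gamma$,
$$
\min_\alpha\|W_n^{1/2}g^\dagger(\alpha,\gamma)\|=\|\Pi(\gamma)\{y(\Delta_n)+Y^\dagger\}\|+o_p(1).
$$
Consequently,
$$
\mathcal D_n(\gamma_0)=\Upsilon(Y_n;\mathcal C(\Delta_n))+o_p(1),\qquad\mathcal D_n^\circ(\gamma_0)=\Upsilon(Y_n^*;\mathcal C(\Delta_n))+o_p(1).
$$
By the projection formulas, $(Y_n,\Delta_n)\xrightarrow{d}(Y,\Delta)$. Here $Y$ is standard normal on $\mathcal L^\perp$, and $\Delta$ is independent of $Y$ and nondegenerate normal.

We verify the hypothesis of Lemma C.1 for almost every $\Delta$. Fix $\gamma_j\to\gamma_\infty$ with $\gamma_j\ne\gamma_\infty$, and let $c_j=-\Pi(\gamma_j)y(\Delta)\in\mathcal C(\Delta)$. Then $c_j\to0$. Passing to the limit in Assumption I gives $\Pi(\gamma_j)y(\bar\delta_\infty)\ne0$. So $\{\Delta:c_j=0\}$ is a proper subspace, and almost surely every $c_j$ is nonzero. Since $c_j\perp\mathcal L(\gamma_j)$, a subsequence of $c_j/\|c_j\|$ converges to a point of $\mathcal L^\perp$.

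The map $(y,\Delta)\mapsto\Upsilon(y;\mathcal C(\Delta))$ is continuous. Hence $\mathcal D_n(\gamma_0)$ and the conditional law of $\mathcal D_n^\circ(\gamma_0)$ converge jointly in distribution to $\Upsilon(Y;\mathcal C(\Delta))$ and its conditional law given $\Delta$. By Lemma C.1, the quantile map is almost surely continuous at this law, and a tie has probability zero. The limiting coverage is $1-\tau$ given $\Delta$, and so also unconditionally. This proves the coverage claim in (ii).

**Consistency.** For every $\bar\gamma$, $\mathcal D_n^\circ(\bar\gamma)\le Z_n^{*\prime}W_nZ_n^*$. The critical values are therefore $O_p(1)$ uniformly in $\bar\gamma$. Since $n\hat Q_n(\hat\theta)=O_p(1)$, we have $n\hat Q_n(\hat\alpha(\gamma),\gamma)=O_p(1)$ uniformly over $\gamma\in CI_n^{cond}$. Lemma A.2 completes the proof. ∎

### C.2 Proof of Theorem 5

At the regular kink $\phi$, consider a process (A.1) with a consistent weight matrix. Reparametrize by $a=\sqrt n(\alpha-\alpha^\dagger)$ and $v=\sqrt n(\gamma-\gamma_0)^2\ge0$. By Lemmas A.2 and A.3, both are $O_p(1)$ at a minimizer $\hat\theta^\dagger$. By (A.2),
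$$
g^\dagger(\theta)=Z^\dagger+M_0a+Hv+o_p(1)
$$
uniformly on bounded sets. The limiting criterion is strongly convex in $(a,v)$. Minimizing it over $v\ge0$ gives
$$
\sqrt n(\hat\alpha^\dagger-\alpha^\dagger)=-\Sigma M_0'\Omega^{-1}\Big\{Z^\dagger+H\frac{\max(-H'\Xi Z^\dagger,0)}{H'\Xi H}\Big\}+o_p(1). \tag{C.1}
$$
For $Z\sim N(0,\Omega)$, put $U=-\lambda'\Sigma M_0'\Omega^{-1}Z$ and $X=-H'\Xi Z/(H'\Xi H)^{1/2}$. These variables have the stated laws, and they are independent because $\Xi M_0=0$.

**Part (i).** Since $\theta_0$ is a kink, $n\hat Q_n(\tilde\theta)=O_p(1)$. Lemmas A.2 and A.3 give $\tilde\alpha-\alpha_0=O_p(n^{-1/2})$. Hence $\tilde\gamma=-\tilde\delta_1/\tilde\delta_3=\gamma_0+O_p(n^{-1/2})$.

It follows that $\alpha_0^*-\alpha_0=O_p(n^{-1/2})$ and, because $w_n=o_p(1)$, that $\gamma_0^*-\gamma_0=o_p(n^{-1/4})$. By Lemma A.1 for the resample,
$$
\sqrt n\{M^\dagger(\gamma_0^*)-M^\dagger(\gamma_0)\}\alpha_0^*=h_n(\gamma_0^*)+o_p(1)=o_p(1).
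$$
So $\sqrt n\bar g_n^*$ has the form (A.1) with $\alpha^\dagger=\alpha_0^*$ and $Z^\dagger=Z_n^*+o_p(1)$. By (C.1) and Lemma A.2(iii), the conditional law of $\sqrt n\lambda'(\hat\alpha^*-\alpha_0^*)$ converges to that of $U-\rho\max(X,0)$. This law has a positive density, so the critical values converge.

**Part (ii).** Put $v=\mu/(H'\Xi H)^{1/2}$ and $\theta_n=(\alpha_0,\gamma_0+v^{1/2}n^{-1/4})$. Then $\sqrt ng_0(\theta_n)\to Hv$. Let $\phi_n=(\theta_n,P_n)$ be given by Lemma A.4. The target $b_0$ is the same as at $\phi$.

By contiguity, (C.1) for the sample and the convergence of $(\hat c_1,\hat c_2)$ also hold under $P_n$. By Le Cam's third lemma, $\sqrt n\bar g_n(\theta_0)\xrightarrow{d}Z-Hv$ under $P_n$. Substitution in (C.1) gives
$$
\sqrt n\lambda'(\hat\alpha-\alpha_0)\xrightarrow{d}U-\rho\max(X,-\mu).
$$
The coverage therefore tends to $E\pi(\max(X,-\mu))$, where $\pi(y)=P(c_1\le U-\rho y\le c_2)$.

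Replacing $\lambda$ by $-\lambda$ if necessary, take $\rho>0$. Then $c_1+c_2\le0$. The sum is zero in the symmetric case. In the equal-tailed case, the quantiles of $U-\rho\max(X,0)$ lie below those of $U$.

The function $\pi$ is strictly increasing for $y\le-(c_1+c_2)/(2\rho)$, and hence on $(-\infty,0]$. The variables $\max(X,-\mu)$ and $\max(X,0)$ agree when $X\ge0$. When $X<0$, the first is negative and the second is zero. Therefore
$$
E\pi(\max(X,-\mu))<E\pi(\max(X,0))=1-\tau.\qquad∎
$$
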